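# A Short Proof of a Corrected Convergence Theorem for the Inexact Exponential Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Śmietański (*Algorithms* 2023, 16, 27) states that the inexact exponential method, with forcing terms tending to zero, converges superlinearly to any BD-regular limit point at which a semismoothness-type condition holds. This statement is false, even for $F(x)=x$, so it cannot be proved at full strength. We give a short proof of its conclusion when, in addition, the limit point is a solution with no zero component. Counterexamples show that neither added hypothesis can be dropped. Under the original hypotheses, we also characterize when a limit point with no zero component is a solution, and when convergence to a solution with zero components is superlinear.

**Keywords:** nonsmooth equation; exponential method; inexact Newton method; superlinear convergence; counterexample

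## 1. Introduction

We study the equation

$$F(x)=0 \tag{1}$$

for a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$. For smooth scalar equations, Chen and Li [1] replaced the Newton update $x+h$ by $x\exp(h/x)$. Śmietański extended this iteration to nonsmooth systems [2] and later added inexact steps and backtracking [3].

The main result of [3], its Theorem 2, concerns a limit point $x^*$ of the iterates. It asserts superlinear convergence to $x^*$ whenever the forcing terms tend to zero and $F$ is BD-regular and satisfies Assumption 1 below at $x^*$. **This assertion is false**, for two independent reasons. Convergence to a solution with a zero component may be only linear. The iterates may also converge linearly to a point of nondifferentiability that is not a solution.

Our main result, Theorem 2, proves the assertion when $x^*$ is a solution with no zero component. The argument in [3], the only earlier one known to us, uses a global convergence theorem, an inverse function theorem, an argument excluding the iterates from an annulus, and an imported error bound. We need none of these. One estimate gives acceptance of the full step, convergence of the whole sequence, and the rate. Proposition 1 shows that this argument covers every case in which the assertion is true at a solution. Theorem 1 and Corollary 1, which the main proof does not use, decide when a limit point with no zero component is a solution.

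The techniques are classical. The basic estimate is that of the semismooth Newton method of Qi and Sun [4] and Qi [5], in the inexact form of Martínez and Qi [6]. Eventual acceptance of full steps is familiar from work such as that of Facchinei and Kanzow [7], who also exploit smoothness of $\|F\|^2$. The telescoping argument in Theorem 1 adapts one of Eisenstat and Walker [8]. Proposition 1 is a criterion of the type given by Dennis and Moré [9] and Pang and Qi [10]. Our contribution is the corrected statements for the exponential method, their direct proofs, and the counterexamples.

Section 2 collects two elementary estimates. Section 3 describes the algorithm and proves the results. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean norm. By Rademacher's theorem, the Jacobian $JF$ exists almost everywhere. The B-differential $\partial_BF(x)$ is the set of limits of $JF(y_j)$ along sequences of differentiability points $y_j\to x$. The map $F$ is *BD-regular* at $x$ if every matrix in $\partial_BF(x)$ is nonsingular.

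The map $\partial_BF$ is locally bounded because $F$ is locally Lipschitz, and its graph is the closure of the graph of $JF$. It therefore has the following property.

**(P)** If $y_j\to x$ and $W_j\in\partial_BF(y_j)$, then a subsequence of $\{W_j\}$ converges to an element of $\partial_BF(x)$.

**Lemma 1** (Qi [5]). *If $F$ is BD-regular at $x^*$, there are $C,\delta>0$ such that*

$$\|u\|\le C\|Vu\|\qquad\text{for all } u\in\mathbb R^n,\quad V\in\partial_BF(x),\quad \|x-x^*\|\le\delta .$$

**Proof of Lemma 1.** Otherwise there are $y_j\to x^*$, $W_j\in\partial_BF(y_j)$ and unit vectors $u_j$ with $W_ju_j\to0$. Passing to a subsequence and using (P), we obtain a singular matrix in $\partial_BF(x^*)$. ∎

For $x$ with no zero component, define the exponential update by

$$E(x,s)_i=x_i\exp(s_i/x_i),\qquad i=1,\dots,n.$$

Since $|e^t-1-t|\le t^2$ for $|t|\le1$,

$$|E(x,s)_i-x_i-s_i|\le s_i^2/|x_i|\qquad\text{if } |s_i|\le|x_i|. \tag{2}$$

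In particular, if $m=\frac12\min_i|x_i^*|>0$, then

$$\|E(x,s)-x-s\|\le\|s\|^2/m\qquad\text{if } \|x-x^*\|\le m,\ \|s\|\le m. \tag{3}$$

A sequence $x^{(k)}\to x^*$ converges *superlinearly* if, for each $\varepsilon>0$, we have $\|x^{(k+1)}-x^*\|\le\varepsilon\|x^{(k)}-x^*\|$ for all large $k$.

## 3. The Algorithm and Its Properties

The following algorithm and assumption are those of [3].

**Algorithm 1** (inexact exponential method). Fix $\theta\in(0,1)$, $0<\tau_1<\tau_2<1$ and a starting point $x^{(0)}$. For $k=0,1,\dots$, write $F_k=F(x^{(k)})$ and perform two steps.

*Step 1.* Choose $\eta_k\in[0,1)$, $V_k\in\partial_BF(x^{(k)})$ and $h^{(k)}$ with

$$\|V_kh^{(k)}+F_k\|\le\eta_k\|F_k\|. \tag{4}$$

*Step 2.* Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ until

$$\|F(E(x^{(k)},\alpha h^{(k)}))\|\le[1-\alpha\theta(1-\eta_k)]\,\|F_k\|. \tag{5}$$

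Call the accepted value $\alpha_k$ and put $x^{(k+1)}=E(x^{(k)},\alpha_kh^{(k)})$.

For the update to be defined, $x^{(0)}$ must have no zero component. Every iterate inherits this property, but a limit point need not.

**Assumption 1** (at $x^*$). As $x\to x^*$, uniformly over $V\in\partial_BF(x)$,

$$F(x)-F(x^*)=V(x-x^*)+o(\|x-x^*\|).$$

The hypotheses of [3, Theorem 2] are as follows.

**(H)** Algorithm 1 generates an infinite sequence $\{x^{(k)}\}$ with $\eta_k\to0$. This sequence has a limit point $x^*$ at which $F$ is BD-regular and satisfies Assumption 1.

We write $d^{(k)}=x^{(k)}-x^*$. The first theorem describes limit points that fail to solve (1). Readers interested only in the main proof may skip to Theorem 2.

**Theorem 1.** *Assume (H). Suppose that $x^*$ has no zero component and $F(x^*)\ne0$. Then $\sum_k\alpha_k<\infty$, $x^{(k)}\to x^*$, and $V^TF(x^*)$ takes more than one value as $V$ ranges over $\partial_BF(x^*)$.*

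**Proof of Theorem 1.** By (5), the numbers $r_k=\|F_k\|$ are nonincreasing, so they tend to $r=\|F(x^*)\|>0$. Moreover,

$$\theta(1-\eta_k)\,r\,\alpha_k\le r_k-r_{k+1}.$$

Summing and using $\eta_k\to0$ gives $\sum_k\alpha_k<\infty$.

By Lemma 1 and (4), $\|h^{(k)}\|\le M:=2Cr_0$ whenever $\|d^{(k)}\|\le\delta$. Given $0<\varepsilon\le\min\{\delta,m\}$, choose $j$ with

$$\|d^{(j)}\|+2M\sum_{k\ge j}\alpha_k\le\varepsilon .$$

If $k\ge j$ and $\|d^{(k)}\|\le\varepsilon$, then $\|\alpha_kh^{(k)}\|\le m$, so (3) gives $\|x^{(k+1)}-x^{(k)}\|\le2M\alpha_k$. By induction, $\|d^{(k)}\|\le\varepsilon$ for all $k\ge j$. Hence $x^{(k)}\to x^*$.

Finally, suppose that $g=V^TF(x^*)/r$ is the same for all $V\in\partial_BF(x^*)$, and put $\varphi=\|F\|$. By (P), the gradient $\nabla\varphi(y)=JF(y)^TF(y)/\|F(y)\|$ tends to $g$ as $y\to x^*$ through differentiability points of $F$. The Lipschitz constant of a Lipschitz function on a ball is the essential supremum of the norm of its gradient. Applying this to $\varphi(y)-g^Ty$ gives

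$$\varphi(z)-\varphi(y)=g^T(z-y)+o(\|z-y\|)\qquad\text{as } y,z\to x^*. \tag{6}$$

Pass to a subsequence of indices along which $V_k\to V\in\partial_BF(x^*)$ and $h^{(k)}\to h$. By (4), $Vh=-F(x^*)$, so $g^Th=-r$. For large $k$ we have $\alpha_k<1$, so Step 2 has a last rejected value $\beta_k\le\alpha_k/\tau_1$. Rejection means that

$$\frac{\varphi(E(x^{(k)},\beta_kh^{(k)}))-\varphi(x^{(k)})}{\beta_k}>-\theta(1-\eta_k)r_k .$$

Since $\beta_k\to0$, (3) and (6) show that the left side tends to $g^Th=-r$. Thus $-r\ge-\theta r$, which contradicts $\theta<1$. ∎

We now prove the corrected main theorem.

**Theorem 2.** *Assume (H). Suppose that $x^*$ has no zero component and $F(x^*)=0$. Then $\alpha_k=1$ for all large $k$, and $x^{(k)}\to x^*$ superlinearly.*

**Proof of Theorem 2.** Convergence is not yet known, so we use order symbols only for late iterates near $x^*$. Precisely, $a_k=o(b_k)$ means that for each $\varepsilon>0$ there are $k_0$ and $\rho>0$ such that $\|a_k\|\le\varepsilon\|b_k\|$ whenever $k\ge k_0$ and $\|d^{(k)}\|\le\rho$. We write $a_k=O(b_k)$ if this holds for some $\varepsilon$.

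The Lipschitz property gives $F_k=O(d^{(k)})$. Hence Assumption 1 and (4) give

$$V_kd^{(k)}=F_k+o(d^{(k)}),\qquad V_kh^{(k)}=-F_k+o(d^{(k)}).$$

Applying Lemma 1 to the first relation and to the sum of the two, we get

$$d^{(k)}=O(F_k),\qquad d^{(k)}+h^{(k)}=o(d^{(k)}). \tag{7}$$

In particular, $h^{(k)}=O(d^{(k)})$. By (3), the first trial point $y^{(k)}=E(x^{(k)},h^{(k)})$ therefore satisfies

$$y^{(k)}-x^{(k)}-h^{(k)}=o(h^{(k)}). \tag{8}$$

Combining (7) and (8), and then using the Lipschitz property, we obtain

$$y^{(k)}-x^*=o(d^{(k)}),\qquad F(y^{(k)})=o(F_k). \tag{9}$$

So there are $k_0$ and $\rho>0$ such that $k\ge k_0$ and $\|d^{(k)}\|\le\rho$ imply

$$\|y^{(k)}-x^*\|\le\tfrac12\|d^{(k)}\|,\qquad\|F(y^{(k)})\|\le(1-\theta)\|F_k\|.$$

Such an index $k$ exists because $x^*$ is a limit point. At that index, (5) accepts $\alpha=1$, so $x^{(k+1)}=y^{(k)}$ and $\|d^{(k+1)}\|\le\frac12\|d^{(k)}\|\le\rho$. By induction, the same holds at every later index. Hence $x^{(k)}\to x^*$, and the first relation in (9) is the superlinear rate. ∎

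**Corollary 1.** *Assume (H), and suppose that $x^*$ has no zero component. Then $x^{(k)}\to x^*$, and the following are equivalent:*

*(a) $F(x^*)=0$;*

*(b) $\sum_k\alpha_k=\infty$;*

*(c) $V^TF(x^*)$ is the same for all $V\in\partial_BF(x^*)$.*

*Each of them implies superlinear convergence. They all hold if $\|F\|^2$ is continuously differentiable near $x^*$.*

**Proof of Corollary 1.** If (a) holds, then (c) is trivial, and Theorem 2 gives (b) and superlinear convergence. If (a) fails, Theorem 1 gives convergence and shows that (b) and (c) fail. Finally, let $\psi=\frac12\|F\|^2$ be $C^1$ near $x^*$. Taking limits in $JF(y)^TF(y)=\nabla\psi(y)$ gives $V^TF(x^*)=\nabla\psi(x^*)$ for all $V\in\partial_BF(x^*)$, which implies (c). ∎

The next result allows zero components. It shows that the proof of Theorem 2 applies whenever superlinear convergence to a solution occurs under (H).

**Proposition 1.** *Assume (H) and $F(x^*)=0$. Then $x^{(k)}\to x^*$ superlinearly if and only if (8) holds. If $x^*=0$, the sequence never converges superlinearly to $x^*$.*

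**Proof of Proposition 1.** The proof of Theorem 2 used the nonzero components only to obtain (8). Thus (7) remains valid, and (8) is sufficient.

Conversely, assume superlinear convergence. We may suppose that $x^*$ has a zero component, since otherwise (8) has already been proved. Then $d^{(k)}\ne0$ for all $k$. Let $i=i(k)$ maximize $|d_i^{(k)}|$. By (7) and superlinearity,

$$h_i^{(k)}/d_i^{(k)}\to-1,\qquad q_k:=d_i^{(k+1)}/d_i^{(k)}\to0 .$$

If $k$ is large and $x_i^*=0$, then $q_k=\exp(\alpha_kh_i^{(k)}/d_i^{(k)})\ge e^{-2}$. Hence $x^*_{i(k)}\ne0$ for all large $k$, and in particular $x^*\ne0$.

Now (2) gives $q_k=1-\alpha_k+o(1)$, so $\alpha_k\to1$. Each $\alpha_k$ equals $1$ or is at most $\tau_2$, so eventually $\alpha_k=1$. The left side of (8) is then $d^{(k+1)}-(d^{(k)}+h^{(k)})=o(d^{(k)})$. Since $\|h^{(k)}\|/\|d^{(k)}\|\to1$ by (7), this proves (8). ∎

**Remark 1.** A small change to the algorithm removes the restriction on components from Theorem 2. Replace $E(x,s)_i$ by $x_i+s_i$ whenever $|s_i|\ge x_i^2$, and call the new update $\tilde E$. If $\|s\|\le1$, every other component has $|s_i/x_i|\le|s_i|^{1/2}\le1$, so (2) gives

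$$\|\tilde E(x,s)-x-s\|\le\|s\|^{3/2}.$$

This supplies (8). For the modified algorithm, the proof of Theorem 2 therefore needs only (H) and $F(x^*)=0$.

## 4. Counterexamples

Both examples use exact steps ($\eta_k=0$) and satisfy (H). In both, Equation (1) has a solution, as [3] assumes throughout.

**Example 1** (a solution with a zero component). Let $x^*$ be any point with a zero component, and let $F(x)=x-x^*$. This map is BD-regular and satisfies Assumption 1 everywhere. Let $\theta,\tau_1,\tau_2$ be any admissible parameters. Start with $x_i^{(0)}=1$ where $x_i^*=0$, and $x_i^{(0)}=x_i^*$ elsewhere. By induction, the components of the second kind never move, and

$$h^{(k)}=-d^{(k)},\qquad E(x^{(k)},\alpha h^{(k)})-x^*=e^{-\alpha}d^{(k)}.$$

Test (5) becomes $e^{-\alpha}\le1-\theta\alpha$. Since $\theta<1$, it holds on some interval $(0,\bar\alpha]$ with $0<\bar\alpha\le1$. Hence Step 2 terminates with $\tau_1\bar\alpha\le\alpha_k\le1$, and

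$$e^{-1}\le\frac{\|d^{(k+1)}\|}{\|d^{(k)}\|}\le e^{-\tau_1\bar\alpha}<1 .$$

The sequence converges to $x^*$, but not superlinearly. In the simplest case, $n=1$, $F(x)=x$ and $\theta=\frac12$, the iterates are $x^{(k)}=e^{-k}$.

Thus [3, Theorem 2] fails even if its limit point is understood to be a solution. Zero components are not tacitly excluded in [3], whose Example 1 includes the solution $(0,0)$.

**Example 2** (a nonzero limit that is not a solution). Take $n=1$, $\theta=\frac13$, $\tau_1=\frac14$, $\tau_2=\frac12$ and

$$F(x)=\begin{cases}2, & x<1/e,\\ 1+|\ln x|, & 1/e\le x\le e,\\ 2+e-x, & x>e.\end{cases}$$

This function is Lipschitz and vanishes at $2+e$. It is BD-regular at $x^*=1$, since $\partial_BF(1)=\{-1,1\}$. Assumption 1 holds there because, for $x\ne1$ near $1$,

$$|F(x)-F(1)-F'(x)(x-1)|=\left|\ln x-\frac{x-1}{x}\right|=O(|x-1|^2).$$

Consider an iterate $x=e^t$ with $0<|t|\le\frac12$. The Newton direction is $h=-x\operatorname{sgn}(t)(1+|t|)$. For $0<\alpha\le1$ and $s=\alpha(1+|t|)$,

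$$\ln E(x,\alpha h)=t-s\operatorname{sgn}(t)\in[-1,1].$$

Test (5) reads $\big||t|-s\big|\le|t|-s/3$, which is equivalent to $s\le\frac32|t|$. So $\alpha$ is accepted exactly when

$$\alpha\le a:=\frac{3|t|}{2(1+|t|)},$$

and $0<a\le\frac12$. The intervals $[4^{-j},2^{-j}]$, $j\ge1$, cover $(0,\frac12]$, so $a^{1/j}\in[\tau_1,\tau_2]$ for some $j$. With this reduction factor, Step 2 rejects $j$ values and then accepts $a$. The resulting step replaces $t$ by $-t/2$.

Starting from $t=\frac12$, Algorithm 1 can therefore generate

$$x^{(k)}=\exp\!\left(\tfrac12\left(-\tfrac12\right)^k\right).$$

This sequence tends to $1$, its error ratio tends to $\frac12$, and $F(1)=1$. The directions are bounded, so the example also refutes the global convergence result [3, Theorem 1].

The examples locate two gaps in the proofs in [3]. Those proofs treat the exponential update as $x+s+o(\|s\|)$, which does not hold uniformly near a coordinate hyperplane. They also use Assumption 1 to linearize $F$ about the moving point $x^{(k)}$, although it controls only differences between a point and $x^*$.

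## 5. Conclusions

The main theorem of [3] is false as published. Its conclusion holds at every solution with no zero component that satisfies the original hypotheses, and it follows from estimate (9) by one induction. Neither added hypothesis can be dropped. At a limit point with no zero component, the requirement $F(x^*)=0$ is automatic when $\|F\|^2$ is continuously differentiable. At a solution with zero components, condition (8) characterizes superlinear convergence, and the modification in Remark 1 guarantees it.

## References

1. Chen, J.; Li, W. On new exponential quadratically convergent iterative formulae. *Appl. Math. Comput.* **2006**, *180*, 242–246.
2. Śmietański, M.J. On a new exponential iterative method for solving nonsmooth equations. *Numer. Linear Algebra Appl.* **2019**, e2255.
3. Śmietański, M.J. Some inexact version of the iterative exponential method for solving nonsmooth equations. *Algorithms* **2023**, *16*, 27.
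4. Qi, L.; Sun, J. A nonsmooth version of Newton's method. *Math. Program.* **1993**, *58*, 353–367.
5. Qi, L. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.* **1993**, *18*, 227–244.
6. Martínez, J.M.; Qi, L. Inexact Newton methods for solving nonsmooth equations. *J. Comput. Appl. Math.* **1995**, *60*, 127–145.
7. Facchinei, F.; Kanzow, C. A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems. *Math. Program.* **1997**, *76*, 493–512.
8. Eisenstat, S.C.; Walker, H.F. Globally convergent inexact Newton methods. *SIAM J. Optim.* **1994**, *4*, 393–422.
9. Dennis, J.E.; Moré, J.J. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* **1974**, *28*, 549–560.
10. Pang, J.-S.; Qi, L. Nonsmooth equations: Motivation and algorithms. *SIAM J. Optim.* **1993**, *3*, 443–465.
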